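# A Short Convergence Proof for Federated Dual Averaging

Claude

*Autonomous unpublished manuscript*

## Abstract

In Federated Composite Optimization (FCO), clients that rarely communicate minimize their average loss plus a shared non-smooth regularizer. Yuan, Zaheer and Reddi (2021) introduced Federated Dual Averaging (FedDualAvg) for this problem. Their main theorems give its convergence rate under bounded gradients and, for a quadratic loss, under bounded heterogeneity. We give a short, self-contained proof of both theorems. One inequality, averaged over the clients, absorbs the smoothness error, and deleting one client's noise at a time gives the linear speedup. The proof allows learning rates up to $1/L$ instead of $1/(4L)$ and has smaller constants. It also closes a gap in the original argument for norms that do not come from an inner product.

## 1 Introduction

Federated Learning (McMahan et al., 2017) trains one model on data held by many clients, each of which takes several local steps between communications. When the model should be sparse, low-rank or constrained, the training problem takes the form

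$$
\min_{w\in\mathbb R^d}\ \Phi(w):=F(w)+\psi(w),\qquad F:=\frac1M\sum_{m=1}^M F_m. \tag{FCO}
$$

Here $F_m(w)=\mathbb E_{\xi\sim\mathcal D_m}f(w;\xi)$ is the smooth convex loss of client $m$. The regularizer $\psi$ is convex and may be non-smooth or infinite. Yuan, Zaheer and Reddi (2021), henceforth YZR, proposed FedDualAvg, in which the clients run dual averaging and the server averages their dual states.

The analysis of YZR is built around the increment $x_{t+1}-x_t$, where $x_t$ is the primal image of the averaged dual state. Both the smoothness error and the gradient noise are charged to this increment, which is in turn controlled by comparing two kinds of Bregman divergence. A separate argument couples pairs of clients. In all, the two proofs establish three lemmas, three propositions and six claims.

We observe that the increment is not needed. The function that $x_t$ minimizes is *exactly the average* of the functions that the clients minimize. Its growth therefore controls the distance to the clients' own iterates, where the gradients were taken. The noise can be bounded separately, because one client's noise enters the averaged state with weight only $1/M$.

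**Contributions.** We prove both theorems for the same algorithm and output, under the same or weaker assumptions. The argument is simpler in three ways.

- **Smoothness.** Averaging a quadratic-growth inequality over the clients cancels the smoothness error in one step. No comparison of Bregman divergences, Legendre property or subdifferential calculus is used.
- **Noise.** A leave-one-out estimate gives the $\sigma^2/M$ term in every norm. It replaces a bound on the averaged noise that is false in general norms (Remark 3.5).
- **Drift.** The same averaging lets us measure drift from *any* common reference point. Stability then concerns a single client, and needs neither pairwise coupling nor a geometrically growing recursion.

**Notations.** Throughout, $\|\cdot\|$ is a norm on $\mathbb R^d$ with dual norm $\|\cdot\|_*$, and $\|Q\|_2$ is the spectral norm of a matrix. The convex conjugate of $g$ is $g^*$, and $D_h(u,w):=h(u)-h(w)-\langle\nabla h(w),u-w\rangle$. A bar denotes an average over clients. Sums over $m$ run from $1$ to $M$.

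### 1.1 Additional Related Work

**Federated Composite Optimization.** The algorithm and the theorems are due to YZR. We keep their division into a convergence bound and a stability bound, and their use of convexity and smoothness at the client iterates. Tracking an averaged sequence appears earlier in Duchi et al. (2012) and Stich (2019). Later work studies other algorithms. Bao et al. (2022) treat strongly convex losses, Bai and Bullins (2024) extend the generalized Bregman analysis to saddle points, and Huang et al. (2026) use a normal-map method. We are not aware of an earlier simplification of the proofs of YZR.

**Dual Averaging.** Our potential is the usual one for dual averaging (Nesterov, 2009; Xiao, 2010; Dekel et al., 2012). It equals the generalized Bregman divergence of Flammarion and Bach (2017) that YZR use, although we need only its definition. For quadratic losses, Flammarion and Bach compare noisy and noiseless dual iterates in the inverse-Hessian norm. YZR adapted this idea to pairs of clients, and we return to its original form. The freedom to choose a reference point reflects the fact that the mean minimizes an average Bregman divergence (Banerjee et al., 2005).

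**Stability and Mini-Batching.** Leave-one-out arguments come from learning theory (Bousquet and Elisseeff, 2002). Wang et al. (2017) applied stability to a mini-batch proximal step, and Wang and Srebro (2019) connected it to the gradient variance. We apply their idea to the averaged dual state. Bounding the norm of the averaged noise directly would cost a norm-dependent constant (Juditsky and Nemirovski, 2008).

## 2 Preliminaries

This section records three textbook inequalities and recalls the algorithm.

### 2.1 Composite Optimization

Let $\psi$ be proper, closed and convex, with closed domain $\mathcal C$. Let $h$ be closed, finite on $\mathcal C$, and $1$-strongly convex with respect to $\|\cdot\|$. Fix a learning rate $\eta>0$. For $t\ge0$, let $h_t:=h+t\eta\psi$ on $\mathcal C$ and $h_t:=+\infty$ elsewhere. Dual averaging recovers a primal point from a dual state $z$ through

$$
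P_t(z):=\nabla h_t^*(z)=\operatorname*{argmin}_{w\in\mathcal C}\{h_t(w)-\langle z,w\rangle\}.
$$

All we use about this map is the following standard fact, proved in Appendix A.

**Proposition 2.1.** *For all $w\in\mathcal C$ and $y,z\in\mathbb R^d$,*

$$
\tfrac12\|w-P_t(z)\|^2\le h_t(w)-\langle z,w\rangle+h_t^*(z), \tag{1}
$$

$$
h_t^*(z)\le h_t^*(y)+\langle z-y,P_t(y)\rangle+\tfrac12\|z-y\|_*^2, \tag{2}
$$

$$
\|P_t(z)-P_t(y)\|^2\le\langle z-y,P_t(z)-P_t(y)\rangle. \tag{3}
$$

*In particular, $\|P_t(z)-P_t(y)\|\le\|z-y\|_*$.*

### 2.2 Federated Dual Averaging

As in the two theorems of YZR, all clients participate and the server learning rate is $1$. There are $R$ rounds of $K$ local steps. We index step $k\in\{0,\dots,K-1\}$ of round $r$ by $t=rK+k$ and put $T:=KR$.

> **Algorithm 1 (FedDualAvg).** Set $z_0^m:=\nabla h(w_0)$ for all $m$. For $t=0,\dots,T-1$:
>
> 1. Client $m$ computes $w_t^m:=P_t(z_t^m)$ and $g_t^m:=\nabla f(w_t^m;\xi_t^m)$, where $\xi_t^m\sim\mathcal D_m$.
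> 2. Client $m$ sets $z_{t+1}^m:=z_t^m-\eta g_t^m$.
> 3. If $K$ divides $t+1$, the server replaces every $z_{t+1}^m$ by $\bar z_{t+1}$.

We take $w_0\in\mathcal C$, so $P_0(\nabla h(w_0))=w_0$ and restricting $h_0$ to $\mathcal C$ does not change the algorithm. Communication preserves the mean of the dual states. Hence, at every step,

$$
\bar z_{t+1}=\bar z_t-\eta\bar g_t. \tag{4}
$$

The output is the one analyzed by YZR:

$$
\hat w:=\frac1T\sum_{t=1}^T x_t,\qquad x_t:=P_t(\bar z_t).
$$

## 3 Theoretical Results

The following conditions are in force for the rest of the paper.

**Assumption 1.**

(a) The functions $\psi$ and $h$ are as in Section 2.1, $h$ is differentiable at $w_0\in\mathcal C$, and $\Phi$ has a minimizer $w^\star\in\mathcal C$.

(b) Each $F_m$ is convex and $L$-smooth on $\mathcal C$. That is, for $u,w\in\mathcal C$,
$$0\le F_m(u)-F_m(w)-\langle\nabla F_m(w),u-w\rangle\le\tfrac L2\|u-w\|^2 .$$

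(c) The samples $\xi_t^m$ are independent. For $w\in\mathcal C$ and $\xi\sim\mathcal D_m$,
$$\mathbb E\nabla f(w;\xi)=\nabla F_m(w),\qquad \mathbb E\|\nabla f(w;\xi)-\nabla F_m(w)\|_*^2\le\sigma^2 .$$

YZR also require $h$ to be Legendre and each $f(\cdot;\xi)$ to be convex and smooth. We need neither condition.

Write $B:=D_h(w^\star,w_0)$. Let $\varepsilon_t^m:=g_t^m-\nabla F_m(w_t^m)$ be the gradient noise, and let $\mathcal F_t$ be the $\sigma$-algebra generated by the samples drawn before step $t$.

### 3.1 Convergence of FedDualAvg

**Bounded Gradient.** The first theorem holds in an arbitrary norm.

**Theorem 3.1.** *Suppose that Assumption 1 holds and that $\|\nabla f(w;\xi)\|_*\le G$ for all $w\in\mathcal C$ and all $\xi$. For every $0<\eta\le1/L$,*

$$
\mathbb E\,\Phi(\hat w)-\Phi(w^\star)\le\frac{B}{\eta KR}+\frac{\eta\sigma^2}{M}+\frac12\eta^2L(K-1)^2G^2. \tag{5}
$$

*For a suitable $\eta$,*

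$$
\mathbb E\,\Phi(\hat w)-\Phi(w^\star)\le\frac{LB}{KR}+\frac{2\sigma B^{1/2}}{\sqrt{MKR}}+\frac{2L^{1/3}B^{2/3}G^{2/3}}{R^{2/3}}. \tag{6}
$$

**Bounded Heterogeneity.** The second theorem replaces the gradient bound by the following conditions of YZR.

**Assumption 2.**

(a) $\|\nabla F_m(w)-\nabla F(w)\|_*\le\zeta$ for all $m$ and all $w\in\mathcal C$.

(b) $F(w)=\frac12w^\top Qw+c^\top w$ with $Q\succ0$.

(c) The norm in Assumption 1 is given by $\|w\|^2=w^\top Qw/\|Q\|_2$.

The right side of (a) is printed as $\zeta^2$ in YZR. Their proof and their bounds use it in the form above.

**Theorem 3.2.** *Suppose that Assumptions 1 and 2 hold. For every $0<\eta\le1/L$,*

$$
\mathbb E\,\Phi(\hat w)-\Phi(w^\star)\le\frac{B}{\eta KR}+\frac{\eta\sigma^2}{M}+\eta^2L(K-1)\sigma^2+\eta^2L(K-1)^2\zeta^2. \tag{7}
$$

*For a suitable $\eta$,*

$$
\mathbb E\,\Phi(\hat w)-\Phi(w^\star)\le\frac{LB}{KR}+\frac{2\sigma B^{1/2}}{\sqrt{MKR}}+\frac{2L^{1/3}B^{2/3}\sigma^{2/3}}{K^{1/3}R^{2/3}}+\frac{2L^{1/3}B^{2/3}\zeta^{2/3}}{R^{2/3}}. \tag{8}
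$$

**Remark 3.3.** These results imply the two theorems in Section 4.2 of YZR, including the detailed versions in Appendices C and D of the arXiv text. Those versions require $\eta\le1/(4L)$. They have the constant $4$ in the last term of (5), and the constants $7$ and $14$ in the last two terms of (7). We do not revisit the separate baseline result in their Section 4.1, which concerns vanishingly small client learning rates.

### 3.2 Proof Framework and Discussions

We now derive both theorems from two lemmas, which are proved in full in Appendices B and C.

**Step 1: Convergence Relative to Any Reference Sequence.** The first lemma charges the algorithm for the distance between the clients and a reference point of our choice.

**Lemma 3.4.** *Suppose that Assumption 1 holds and $\eta\le1/L$. For any $\mathcal F_t$-measurable points $y_t\in\mathbb R^d$, put $V_t:=\frac1M\sum_m\|z_t^m-y_t\|_*^2$. Then*

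$$
\mathbb E\,\Phi(\hat w)-\Phi(w^\star)\le\frac{B}{\eta T}+\frac{\eta\sigma^2}{M}+\frac{L}{2T}\sum_{t=0}^{T-1}\mathbb E V_t .
$$

**Remark 3.5.** The corresponding lemma of YZR has $y_t=\bar z_t$. Its proof uses $\mathbb E\|\bar\varepsilon_t\|_*\le\sigma/\sqrt M$. This holds for inner-product norms, but not for the arbitrary norms allowed in Theorem 3.1. For example, let $\|\cdot\|_*$ be the $\ell_1$ norm on $\mathbb R^M$, and let $\varepsilon_t^m=\pm\sigma e_m$ with independent fair signs, where $e_m$ is the $m$-th basis vector. Then $\|\bar\varepsilon_t\|_*=\sigma$. Our proof never estimates $\|\bar\varepsilon_t\|_*$, and it shows that the theorem is true as stated.

**Step 2: Stability of a Single Client.** With bounded gradients, the reference point can stay where the round began. Taking $y_{rK+k}:=\bar z_{rK}$ gives $\|z_{rK+k}^m-y_{rK+k}\|_*\le\eta kG$. Thus $V_t\le\eta^2(K-1)^2G^2$, and Lemma 3.4 gives (5).

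With a quadratic loss, the reference point instead follows noiseless dual averaging on $F$ during each round:

$$
y_{rK}:=\bar z_{rK},\qquad y_{t+1}:=y_t-\eta\nabla F(P_t(y_t))\quad\text{for } rK\le t<rK+K-1. \tag{9}
$$

**Lemma 3.6.** *Suppose that Assumptions 1 and 2 hold and $\eta\le1/L$. For every client $m$, every round $r$ and $0\le k<K$, the sequence (9) satisfies*

$$
\mathbb E\|z_{rK+k}^m-y_{rK+k}\|_*^2\le\eta^2\big(\sigma\sqrt k+\zeta k\big)^2 .
$$

It follows that $\mathbb EV_t\le2\eta^2\big((K-1)\sigma^2+(K-1)^2\zeta^2\big)$, and Lemma 3.4 gives (7).

**Step 3: Choosing $\eta$.** For (8), take

$$
\eta=\min\left\{\frac1L,\ \Big(\frac{MB}{KR\sigma^2}\Big)^{1/2},\ \Big(\frac{B}{LK^2R\sigma^2}\Big)^{1/3},\ \Big(\frac{B}{LK^3R\zeta^2}\Big)^{1/3}\right\},
$$

omitting any entry whose denominator is zero. (If $B=0$, then $w_0=w^\star$ and no steps are needed.) Let $b_1,\dots,b_4$ be the values of $B/(\eta KR)$ at the four entries, with $b_i=0$ for an omitted entry. The first term of (7) is at most $b_1+\dots+b_4$. The other three terms are at most $b_2$, $b_3$ and $b_4$, respectively. Their sum is the right side of (8).

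For (6), drop the third entry, replace $\zeta$ by $G$, and use (5). Replacing $1/L$ by $1/(4L)$ gives exactly the learning rates chosen by YZR, and changes only the first term of (6) and (8), to their $4LB/(KR)$. This completes the proofs of Theorems 3.1 and 3.2. ∎

## 4 Conclusion

Both main guarantees for FedDualAvg follow from an averaged growth inequality, a leave-one-out estimate and a drift bound for one client. The quadratic assumption is used only in Lemma 3.6. To treat another class of losses, it suffices to find a reference sequence that each client stays close to.

## References

- S. Bai and B. Bullins. Local composite saddle point optimization. *ICLR*, 2024. arXiv:2305.15643.
- A. Banerjee, S. Merugu, I. S. Dhillon and J. Ghosh. Clustering with Bregman divergences. *JMLR* 6, 2005.
- Y. Bao, M. Crawshaw, S. Luo and M. Liu. Fast composite optimization and statistical recovery in federated learning. *ICML*, 2022. arXiv:2207.08204.
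- O. Bousquet and A. Elisseeff. Stability and generalization. *JMLR* 2, 2002.
- O. Dekel, R. Gilad-Bachrach, O. Shamir and L. Xiao. Optimal distributed online prediction using mini-batches. *JMLR* 13, 2012.
- J. C. Duchi, A. Agarwal and M. J. Wainwright. Dual averaging for distributed optimization: convergence analysis and network scaling. *IEEE Transactions on Automatic Control* 57, 2012.
- N. Flammarion and F. Bach. Stochastic composite least-squares regression with convergence rate $O(1/n)$. *COLT*, 2017. arXiv:1702.06429.
- K. Huang, S. Pu and K. H. Johansson. Achieving linear speedup for composite federated learning. arXiv:2602.03357, 2026.
- A. Juditsky and A. Nemirovski. Large deviations of vector-valued martingales in 2-smooth normed spaces. arXiv:0809.0813, 2008.
- H. B. McMahan, E. Moore, D. Ramage, S. Hampson and B. Agüera y Arcas. Communication-efficient learning of deep networks from decentralized data. *AISTATS*, 2017.
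- Y. Nesterov. Primal-dual subgradient methods for convex problems. *Mathematical Programming* 120, 2009.
- S. U. Stich. Local SGD converges fast and communicates little. *ICLR*, 2019.
- J. Wang, W. Wang and N. Srebro. Memory and communication efficient distributed stochastic optimization with minibatch-prox. *COLT*, 2017. arXiv:1702.06269.
- W. Wang and N. Srebro. Stochastic nonconvex optimization with large minibatches. *ALT*, 2019. arXiv:1709.08728.
- L. Xiao. Dual averaging methods for regularized stochastic learning and online optimization. *JMLR* 11, 2010.
- H. Yuan, M. Zaheer and S. Reddi. Federated composite optimization. *ICML*, 2021. arXiv:2011.08474.

## Appendices

Appendix A verifies the textbook inequalities. Appendices B and C prove the two lemmas.

## A Theoretical Background: Proof of Proposition 2.1

The function $\phi:=h_t-\langle z,\cdot\rangle$ is proper, closed and $1$-strongly convex. It therefore has a unique minimizer $p=P_t(z)$, and $\phi(p)=-h_t^*(z)$. For $0<\alpha<1$,

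$$
0\le\frac{\phi(p+\alpha(w-p))-\phi(p)}{\alpha}\le\phi(w)-\phi(p)-\frac{1-\alpha}{2}\|w-p\|^2 .
$$

Letting $\alpha\to0$ gives (1).

Now put $q=P_t(y)$. Apply (1) to the pair $(p,y)$ and substitute $h_t(p)=\langle z,p\rangle-h_t^*(z)$ to obtain

$$
h_t^*(z)-h_t^*(y)\le\langle z-y,p\rangle-\tfrac12\|p-q\|^2 .
$$

This gives (2), because $\langle z-y,p-q\rangle-\frac12\|p-q\|^2\le\frac12\|z-y\|_*^2$. Adding the same display with $y$ and $z$ exchanged gives (3). ∎

## B Convergence Relative to Any Reference Sequence: Proof of Lemma 3.4

For $w\in\mathcal C$, define

$$
\Gamma_t(w):=h_t(w)-\langle\bar z_t,w\rangle+h_t^*(\bar z_t).
$$

Then $\Gamma_t\ge0$, $\Gamma_t(x_t)=0$ and $\Gamma_0(w^\star)=B$.

Fix $t$ and write $x:=x_{t+1}$. Assumption 1(b), applied at $w_t^m$, gives

$$
F_m(x)-F_m(w^\star)\le\langle g_t^m-\varepsilon_t^m,x-w^\star\rangle+\tfrac L2\|x-w_t^m\|^2 .
$$

Average over $m$ and put $\ell_t:=\psi+\langle\bar g_t,\cdot\rangle$. We get

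$$
\Phi(x)-\Phi(w^\star)\le
\underbrace{\ell_t(x)-\ell_t(w^\star)}_{\text{(I)}}
+\underbrace{\frac{L}{2M}\sum_m\|x-w_t^m\|^2}_{\text{(II)}}
+\underbrace{\frac1M\sum_m\langle\varepsilon_t^m,w^\star-x\rangle}_{\text{(III)}}. \tag{10}
$$

**Term (I): telescoping.** By (4), the functions $\eta\ell_t$ and $\Gamma_{t+1}-\Gamma_t$ differ by a constant on $\mathcal C$. Since $\Gamma_{t+1}(x)=0$,

$$
\eta\cdot\text{(I)}=\Gamma_t(w^\star)-\Gamma_{t+1}(w^\star)-\Gamma_t(x).
$$

**Term (II): averaging the clients' growth inequalities.** Apply (1) at each $z_t^m$, then (2) with $y=y_t$, and finally the convexity of $h_t^*$:

$$
\begin{aligned}
\frac1{2M}\sum_m\|x-w_t^m\|^2
&\le h_t(x)-\langle\bar z_t,x\rangle+\frac1M\sum_m h_t^*(z_t^m)\\
&\le h_t(x)-\langle\bar z_t,x\rangle+h_t^*(y_t)+\langle\bar z_t-y_t,P_t(y_t)\rangle+\tfrac12V_t\\
&\le\Gamma_t(x)+\tfrac12V_t .
\end{aligned}
$$

As $\eta L\le1$ and $\Gamma_t\ge0$, we have $\eta\cdot\text{(II)}\le\Gamma_t(x)+\frac{\eta L}{2}V_t$. The term $\Gamma_t(x)$ cancels the one in (I).

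**Term (III): leaving one client's noise out.** Define

$$
x^{(m)}:=P_{t+1}\Big(\bar z_{t+1}+\frac\eta M\varepsilon_t^m\Big).
$$

By (4), this is the point that $x$ would be if client $m$ had used its exact gradient at step $t$. It does not depend on $\xi_t^m$, so $\mathbb E[\langle\varepsilon_t^m,w^\star-x^{(m)}\rangle\mid\mathcal F_t]=0$. Since $P_{t+1}$ is $1$-Lipschitz, $\|x^{(m)}-x\|\le\frac\eta M\|\varepsilon_t^m\|_*$, and both points are square-integrable given $\mathcal F_t$. Therefore

$$
\mathbb E[\text{(III)}\mid\mathcal F_t]
=\frac1M\sum_m\mathbb E\big[\langle\varepsilon_t^m,x^{(m)}-x\rangle\mid\mathcal F_t\big]
\le\frac{\eta\sigma^2}{M}.
$$

Multiplying (10) by $\eta$ and inserting the three estimates yields

$$
\mathbb E\big[\Gamma_{t+1}(w^\star)+\eta\big(\Phi(x_{t+1})-\Phi(w^\star)\big)\,\big|\,\mathcal F_t\big]
\le\Gamma_t(w^\star)+\frac{\eta^2\sigma^2}{M}+\frac{\eta L}{2}V_t .
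$$

All terms are nonnegative, and we may assume that every $\mathbb EV_t$ is finite. Take expectations, sum over $t<T$, and discard $\mathbb E\,\Gamma_T(w^\star)\ge0$. Dividing by $\eta T$ and using the convexity of $\Phi$ proves the lemma. ∎

## C Stability of a Single Client: Proof of Lemma 3.6

We first check that the noiseless step $A_t(z):=z-\eta\nabla F(P_t(z))$ is nonexpansive. With $\lambda:=\|Q\|_2$, the dual norm is the inner-product norm $\|z\|_*^2=\lambda z^\top Q^{-1}z$. Given $y$ and $z$, put $v:=P_t(z)-P_t(y)$. Inequality (3) gives $\langle z-y,v\rangle\ge\|v\|^2$, and the smoothness of $F$ on $\mathcal C$ gives $v^\top Qv\le L\|v\|^2$. Since $A_t(z)-A_t(y)=z-y-\eta Qv$ and $\eta L\le1$,

$$
\|A_t(z)-A_t(y)\|_*^2=\|z-y\|_*^2-\eta\lambda\big(2\langle z-y,v\rangle-\eta\,v^\top Qv\big)\le\|z-y\|_*^2 .
$$

Now fix $m$ and $r$, write $t=rK+k$, and let $a_k:=(\mathbb E\|z_t^m-y_t\|_*^2)^{1/2}$. Then $a_0=0$. For $k<K-1$,

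$$
z_{t+1}^m-y_{t+1}=\Big[A_t(z_t^m)-A_t(y_t)-\eta\big(\nabla F_m(w_t^m)-\nabla F(w_t^m)\big)\Big]-\eta\varepsilon_t^m .
$$

The bracket is $\mathcal F_t$-measurable, and its norm is at most $\|z_t^m-y_t\|_*+\eta\zeta$. The noise has conditional mean zero, so the cross term vanishes when we take the expected squared norm. By the triangle inequality in $L^2$,

$$
a_{k+1}^2\le(a_k+\eta\zeta)^2+\eta^2\sigma^2 .
$$

The bound $a_k\le\eta(\sigma\sqrt k+\zeta k)$ follows by induction, because

$$
\big(\sigma\sqrt k+\zeta(k+1)\big)^2+\sigma^2\le\big(\sigma\sqrt{k+1}+\zeta(k+1)\big)^2 .\qquad\blacksquare
$$
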